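# ORDER-PRESERVING ALLOCATION OF JOBS WITH DEADLINES TO FEWER THAN TWICE THE MINIMUM NUMBER OF MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper treats the allocation of $n$ jobs, all available at time zero, to identical machines that must serve their jobs in one prescribed order. If given deadlines can be met on $m$ machines, the best-fit rule meets them on at most $2m-1$. The rule is on-line, and no on-line rule, even a randomized one, has a better guarantee. The previous ratio for a general order was $O(\log n)$. First fit, which had been expected to achieve the ratio 2, can be off by a factor of order $\log n$. Finally, for any sum of nondecreasing completion-time costs with integer data, we find in polynomial time an allocation to fewer than $5m$ machines that costs no more than the best allocation to $m$.

## INTRODUCTION

Mehta, Chandrasekaran and Emmons [10] observed that people waiting for service will accept being divided among several queues, but will not accept being overtaken within a queue. They minimized mean flow time under this restriction for two machines. For an arbitrary number of machines, Bosman, Frascaria, Olver, Sitters and Stougie [2] gave a constant-factor approximation for total weighted completion time. We take up the corresponding capacity question: how many servers are needed if each customer has a limit on how long he can wait?

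Suppose jobs $1,\dots,n$ are numbered in the prescribed order and are all available at time zero. Job $j$ has processing time $t_j>0$ and deadline $d_j\ge t_j$. Its *slack* $s_j=d_j-t_j$ is the longest it can wait. Each machine processes its jobs without interruption, in increasing order of index. Let $m^*$ be the least number of machines on which all deadlines can be met. With equal deadlines this is bin packing. With equal slacks it is essentially the ordered open-end bin packing problem of Yang and Leung [11].

The general problem was posed by Berger, Rouhani and Schröder [1]. They showed that first fit is optimal for unit processing times. They also showed that it is within a factor 2 when the slacks are monotone, when the deadlines are nonincreasing, or when $m^*\le3$. For a general order they obtained the ratio $O(\log n)$ by set covering, which is the best published ratio known to us. They suggested that first fit is always within a factor 2, and left this open.

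We show that the factor 2 is attainable for every order, but by a different rule.

- Best fit uses at most $2m^*-1$ machines (Theorem 1). A variant uses at most $m^*$ machines and *starts* every job by its deadline (Theorem 2).
- No on-line rule, deterministic or randomized, improves on $2m^*-1$ (Theorem 3).
- First fit has no constant ratio (Theorem 4).
- The natural linear program has integrality gap exactly 2. No polynomial algorithm has a ratio below $3/2$, even asymptotically, unless P = NP (Theorem 5).
- For arbitrary nondecreasing job costs with integer data, the optimal $m$-machine cost can be matched in polynomial time on fewer than $5m$ machines (Theorem 6).

This settles the on-line problem exactly. The best off-line ratio lies between $3/2$ and 2 unless P = NP, and we do not determine it.

## THE ALGORITHM

A *queue* is a set $Q$ of jobs. For $j=1,\dots,n+1$, let

$$W_j(Q)=\sum_{i\in Q,\ i<j}t_i .$$

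The queue is *feasible* if $W_j(Q)\le s_j$ for every $j\in Q$. A *fractional allocation* gives weights $y_Q\ge0$ to the feasible queues so that

$$\sum_{Q\ni j}y_Q=1\qquad(j=1,\dots,n).\tag{1}$$

Let $\mu$ be the least possible total weight. Then $1\le\mu\le m^*$.

Deleting a job from a queue delays no other job. Hence, if a sum in (1) exceeds 1, we can restore equality by moving weight from queues $Q$ to $Q\setminus\{j\}$. We call this *trimming*.

The *load* of a machine is the total processing time assigned to it so far. The following rule extends the best-fit rule of bin packing [6].

**BEST FIT:** Take the jobs in order. Assign job $j$ to a machine of largest load among those whose load is at most $s_j$. If there is no such machine, open a new one.

We compare its loads with those of a fractional allocation by means of truncated sums, the usual test for majorization [9]. The two sides are truncated at different heights.

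**LEMMA:** Let $y$ be any fractional allocation. Let $L_1,L_2,\dots$ be the loads under best fit after jobs $1,\dots,j-1$ have been assigned. Then, for $j=1,\dots,n+1$ and every $x\ge0$,

$$B_j(x)\equiv\sum_i\min(L_i,x)\ \le\ \sum_Q y_Q\min\bigl(W_j(Q),2x\bigr)\equiv A_j(x).\tag{2}$$

**PROOF:** Both sides vanish for $j=1$. Assume (2) for some $j\le n$, and write $t=t_j$, $s=s_j$ and $w_Q=W_j(Q)$. Let $L\le s$ be the load of the machine chosen for job $j$, with $L=0$ for a new machine. By the choice of this machine, no load lies in $(L,s]$. Therefore $B_j$ is affine on $[L,s]$.

Put $z^+=\max(z,0)$ and $\rho(z)=\min(z^+,t)$. Then

$$B_{j+1}(x)=B_j(x)+\rho(x-L),\qquad A_{j+1}(x)=A_j(x)+\sum_{Q\ni j}y_Q\,\rho(2x-w_Q).\tag{3}$$

In the last sum the weights add to 1, and every $w_Q$ is at most $s$.

If $x\le L$, the left side of (2) does not increase. If $x\ge s$, then $2x-w_Q\ge x\ge x-L$, so the right side increases at least as much as the left.

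It remains to treat $x=\lambda L+(1-\lambda)s$ with $0<\lambda<1$. Define

$$\delta(w)=\min(w,2x)-\lambda\min(w,2L)-(1-\lambda)\min(w,2s).$$

By concavity, $\delta(w)\ge0$ for every $w$. Since $B_j$ is affine on $[L,s]$ and (2) holds at both endpoints,

$$A_j(x)-B_j(x)\ \ge\ A_j(x)-\lambda A_j(L)-(1-\lambda)A_j(s)\ \ge\ \sum_{Q\ni j}y_Q\,\delta(w_Q).\tag{4}$$

Now $\min(w,2x)+(2x-w)^+=2x$. For $w\le s$ this gives

$$\delta(w)+(2x-w)^+\ \ge\ 2x-2\lambda L-(1-\lambda)s\ =\ x-\lambda L\ \ge\ x-L .$$

Because $\delta(w)\ge0$, it follows that

$$\delta(w)+\rho(2x-w)\ \ge\ \min\bigl(\delta(w)+(2x-w)^+,\,t\bigr)\ \ge\ \rho(x-L).\tag{5}$$

Put $w=w_Q$ in (5), multiply by $y_Q$, and sum over $Q\ni j$. With (3) and (4), this yields $A_{j+1}(x)\ge B_{j+1}(x)$. Q.E.D.

**THEOREM 1:** Best fit meets every deadline and uses fewer than $2\mu$ machines. In particular, it uses at most $2m^*-1$.

**PROOF:** The deadlines are met by construction. Let $r$ be the number of machines used. If $r=1$, the claim follows from $\mu\ge1$.

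Otherwise, let job $j$ open the last machine, and let $x$ be the smallest of the $r-1$ loads at that moment. Then $x>s_j$. Apply (2) to a fractional allocation of total weight $\mu$. The queues containing $j$ have total weight 1, and each has $W_j(Q)\le s_j$. Thus

$$(r-1)x=B_j(x)\le 2x(\mu-1)+s_j<(2\mu-1)x .$$

Hence $r<2\mu\le2m^*$. Q.E.D.

The additional machines can be dispensed with if each job may be late by its own processing time.

**THEOREM 2:** Run best fit with $d_j$ in place of $s_j$. It then uses at most $m^*$ machines, and every job $j$ is completed by time $d_j+t_j\le2d_j$.

**PROOF:** Each job starts by time $d_j$, which gives the second assertion.

Fix an allocation $Q_1,\dots,Q_{m^*}$ that meets the original deadlines. Let $B_j$ refer to the modified rule, and put

$$\bar A_j(x)=\sum_{i=1}^{m^*}\min\bigl(W_j(Q_i),x\bigr).$$

We show by induction that $B_j\le\bar A_j$. Both sides vanish for $j=1$.

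Let $L\le d_j$ be the load chosen for job $j$. Let $w\le d_j-t_j$ be its waiting time in the fixed allocation, and define $\rho$ as before. By the induction hypothesis,

$$E(x)\equiv\bar A_{j+1}(x)-B_j(x)\ge\rho(x-w).$$

Thus $E\ge0$ everywhere, and $E(x)\ge t_j$ for $x\ge d_j$. We need $E(x)\ge\rho(x-L)$, and this is now clear unless $L<x<d_j$.

On $[L,d_j]$ the function $B_j$ is affine. So $E$ is concave and piecewise linear there, and its slopes are *integers*. There are two cases.

- If the right slope of $E$ at $x$ is at least 1, then $E(x)\ge E(L)+x-L\ge x-L$.
- Otherwise that slope is at most 0, and $E(x)\ge E(d_j)\ge t_j$.

In both cases $E(x)\ge\rho(x-L)$, which completes the induction. If $r$ machines are used, then for small $x>0$ we have $rx=B_{n+1}(x)\le\bar A_{n+1}(x)\le m^*x$. Q.E.D.

If the loads are kept in a balanced search tree, each job requires one search, at most one deletion and one insertion. Either rule therefore takes $O(n\log n)$ operations.

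## ON-LINE RULES

A rule is *on-line* if it assigns each job irrevocably, so as to meet its deadline, before seeing the next job. Best fit is such a rule.

**THEOREM 3:** Let $m\ge1$ and $\varepsilon>0$. For every on-line rule, possibly randomized and possibly knowing $m$, there is a fixed sequence of jobs with $m^*\le m$ on which the expected number of machines used is at least $2m-1-\varepsilon$. A deterministic rule can thus be forced to use $2m-1$.

**PROOF:** We may assume $m\ge2$. Following Yao [12], we average over a random input.

Choose an integer $N\ge(m-1)/\varepsilon$. Let $I_1,\dots,I_{m-1}$ be independent and uniform on $\{1,\dots,N\}$. For $k=1,\dots,m-1$, put

$$g_k=(N+1)^{m-1-k},\qquad e_1=0,\qquad e_{k+1}=e_k+(I_k-1)g_k,\qquad \theta_k=2^{e_k+I_kg_k}.$$

The input has $m-1$ rounds. Round $k$ consists of the following jobs.

- First come $N$ *ordinary* jobs. The $i$th has processing time $2^{e_k+ig_k}$, and its slack is one less than its processing time.
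- Then comes one *closing* job. It has processing time $\theta_k$, and its slack is the total processing time of ordinary jobs $I_k,\dots,N$ of the round.

After the last round there is a *final* job, with processing time 1 and slack $\theta_{m-1}-1=2^{e_m+1}-1$. Call ordinary jobs $I_k,\dots,N$ and the closing job the *large* jobs of round $k$. Each takes time at least $\theta_k$.

The input fits on $m$ machines. Give machine $k$ the large jobs of round $k$, and give machine $m$ all the remaining jobs. On every machine the processing times of the ordinary jobs are strictly increasing powers of 2. So each ordinary job waits less than its own processing time. Each closing job waits exactly its slack. The ordinary jobs on machine $m$ have exponents at most $e_m$, so the final job is also on time.

Now consider the on-line rule. Every slack in round $k+1$, and also $\theta_{k+1}$, is less than

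$$2^{e_{k+1}+Ng_{k+1}+1}\le2^{e_{k+1}+g_k}=\theta_k .$$

Hence all jobs after round $k$, including the final one, have slack less than $\theta_k$. A machine that receives a large job of round $k$ therefore receives nothing after that round. The large jobs of different rounds occupy disjoint sets of machines, and the final job needs one more.

Suppose all the large jobs of round $k$ are on one machine. Because of the slack of the closing job, this machine holds no other job. In particular, the machine that received ordinary job $N$ received precisely ordinary jobs $I_k,\dots,N$ of this round.

The placement of the ordinary jobs of round $k$ is independent of $I_k$, and it has this property for at most one value of $I_k$. So the large jobs occupy at least two machines with probability at least $1-1/N$.

The expected number of machines is therefore at least $(m-1)(2-1/N)+1\ge2m-1-\varepsilon$. Some fixed value of $(I_1,\dots,I_{m-1})$ gives at least this average. For a deterministic rule, take $\varepsilon<1$. Q.E.D.

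## FIRST FIT

First fit assigns job $j$ to the lowest-numbered machine whose load is at most $s_j$.

**THEOREM 4:** For every $k\ge0$ there is a sequence of $2\cdot3^k-2^k$ jobs that fits on $2^k$ machines and on which first fit uses $(1+k/2)\,2^k$ machines.

**PROOF:** For integers $0\le a<b$, let $(a,b)$ denote a job with slack $2^{a+1}-1$ and processing time $2^b$. The *level* of a machine is the value of $b$ for its last job, or 0 if it is empty.

By induction on the number of its jobs, a feasible nonempty machine of level $b$ has load between $2^b$ and $2^{b+1}-1$. Hence a machine can accept a job $(a,b')$ exactly when its level is at most $a$.

We construct sequences $S_k$ whose entries lie between 0 and $h=3^k$. Let $S_k+c$ be the result of adding $c$ to every entry. For this shifted sequence, a machine of level at most $c$ acts as an empty one, and a machine of level at least $c+h$ accepts nothing. Every machine that the sequence uses ends at a level in $(c,c+h]$.

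Let $S_0$ be the single job $(0,1)$. Suppose $S_k$ fits on $2^k$ machines and first fit uses $r_k$ machines on it. Form $S_{k+1}$ from four consecutive parts.

1. *The sequence $S_k$.* First fit brings machines $1,\dots,r_k$ to levels between 1 and $h$.
2. *$2^k$ jobs $(0,2h)$.* Each needs an empty machine, so first fit opens $2^k$ more.
3. *The sequence $S_k+2h$.* All machines act as empty ones. First fit reuses machines $1,\dots,r_k$ and raises them above level $2h$.
4. *The sequence $S_k+h$.* Every open machine now has level at least $2h$, so first fit opens $r_k$ more.

Thus $r_{k+1}=2r_k+2^k$. On the other hand, parts 1 and 4 fit on one group of $2^k$ machines, and parts 2 and 3 fit on another. The numbers of jobs satisfy $n_{k+1}=3n_k+2^k$. Solving both recurrences from $r_0=n_0=1$ gives the result. Q.E.D.

For $k=3$ we obtain 46 jobs that fit on 8 machines, while first fit uses 20. This answers the question of [1] in the negative.

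## OFF-LINE LIMITS

**THEOREM 5:** (a) The supremum of $m^*/\mu$ is 2, even among instances with $m^*$ larger than any given bound.

(b) Unless P = NP, there are no constants $\varepsilon>0$ and $C$ for which a polynomial algorithm always meets the deadlines on at most $(3/2-\varepsilon)m^*+C$ machines.

**PROOF:** Take an instance with integer data and largest deadline $D$. Place $k$ copies in succession, multiplying the data of the $i$th by $D^{k-i}$. Every processing time in one copy exceeds every slack in the later copies. No feasible queue can then contain jobs of two copies, so both $m^*$ and $\mu$ are multiplied by $k$.

For (a), start from $N+1$ unit jobs with deadline $N$. Here $m^*=2$. Giving weight $1/N$ to each set of $N$ jobs shows that $\mu\le1+1/N$. Theorem 1 supplies the matching upper bound.

For (b), use the usual reduction from PARTITION to bin packing [3]. Given positive integers, each at most $D$ and with sum $2D$, take them as processing times with common deadline $D$. The $k$ copies need $2k$ machines if the integers can be split evenly, and at least $3k$ otherwise. For $k>C/(2\varepsilon)$, the algorithm would distinguish the two cases. Q.E.D.

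## GENERAL COSTS

We now return to objectives of the kind considered in [10]. Let the processing times be integers. Instead of a deadline, job $j$ has a cost $f_j(C_j)$, where $C_j$ is its completion time. Each $f_j$ is nondecreasing, takes nonnegative integer values, and can be evaluated in polynomial time. Weighted flow time, weighted tardiness and the weighted number of late jobs are examples.

Let $z^*$ be the least total cost of an order-preserving allocation to $m\le n$ machines. Additional machines are unavoidable at this level of generality. Indeed, Theorem 5(b) applied to tardiness rules out any finite cost ratio on $(3/2-\varepsilon)m$ machines, unless P = NP.

**THEOREM 6:** Under these assumptions, an order-preserving allocation to fewer than $5m$ machines, with cost at most $z^*$, can be found in deterministic polynomial time.

The proof combines Theorem 1 with three known devices: rounding of profits [5], approximate separation [7], and filtering of a fractional solution [8].

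**PROOF:** Every set of jobs is now an admissible queue, with cost

$$c(Q)=\sum_{j\in Q}f_j\bigl(W_j(Q)+t_j\bigr).$$

Put $M=21m/20$.

*Step 1: Finding one good queue.* Given rational prices $\pi_j\ge0$, define the *gain* of $Q$ as

$$\pi(Q)-c(Q)=\sum_{j\in Q}\bigl[\pi_j-f_j(W_j(Q)+t_j)\bigr].$$

We find a queue with at least $20/21$ of the largest gain. Let $G=\max_j[\pi_j-f_j(t_j)]$. If $G\le0$, the empty queue is best. Otherwise the largest gain is at least $G$, and a best queue has all its terms in $[0,G]$.

Round each term down to a multiple of $G/(21n)$. Build queues by considering the jobs in order, adding a job only if its term is nonnegative. At each stage, keep one queue of least load for each of the at most $21n^2+1$ rounded totals.

A smaller load never reduces a later term. Hence at every stage some retained queue has at least the rounded gain, and at most the load, of the corresponding initial part of a best queue. Rounding loses at most $G/21$ in all, as required.

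*Step 2: A fractional solution.* For an integer $z\ge0$, consider the system

$$\pi\ge0,\qquad v\ge0,\qquad \sum_j\pi_j-Mv\ge z+\tfrac12,\qquad \pi(Q)-c(Q)\le v\ \text{ for all }Q.\tag{6}$$

We use the ellipsoid method in the following standard form [4]. Suppose a routine either accepts a rational point or returns an inequality of the system that the point violates, and suppose all the inequalities have polynomial encoding length. Then, after polynomially many calls, the method either reaches an accepted point or has collected a set of inequalities with no solution.

Our routine checks the first three conditions directly. It checks the last condition only for the queue found in Step 1. At an accepted point, every queue therefore has gain at most $21v/20$. Summing over the $m$ queues of an optimal allocation gives $\sum_j\pi_j-z^*\le Mv$, and hence $z^*\ge z+\frac12$.

Call $z$ *successful* if no point is accepted. We have shown that every $z\ge z^*$ is successful. Bisection between 0 and $\sum_jf_j(t_1+\dots+t_n)$ finds a successful $z$ such that either $z=0$ or $z-1$ is unsuccessful. Thus $z\le z^*$.

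Now maximize $\sum_j\pi_j-Mv$ subject to nonnegativity and the queue inequalities collected for this $z$. The origin is feasible, and the maximum is less than $z+\frac12$. Solve the dual of this program and trim. Trimming raises no cost and splits at most one weight per job. We obtain weights $y$ on polynomially many queues that satisfy (1) and

$$\sum_Qy_Q\le M,\qquad \sum_Qy_Q\,c(Q)<z^*+\tfrac12 .\tag{7}$$

*Step 3: Rounding.* Let

$$F_j(w)=\sum\{y_Q:\ j\in Q,\ W_j(Q)\le w\}.$$

This is a distribution function. Let $s_j$ be the least $w$ with $F_j(w)\ge0.7$.

From every queue $Q$, delete the jobs with $W_j(Q)>s_j$, and divide all weights by $0.7$. The resulting queues are feasible for the slacks $s_j$, and they cover each job with weight at least 1. For these slacks, therefore, $\mu\le M/0.7=3m/2$. By Theorem 1, best fit places all the jobs on fewer than $3m$ machines so that job $j$ waits at most $s_j$.

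Next draw $2m$ of the original queues independently. In each draw take $Q$ with probability $y_Q/M$, and the empty queue with the remaining probability. Give each draw its own machine.

Let $V_j$ be the minimum of $s_j$ and the values $W_j(Q)$ over the drawn queues containing $j$. Keep job $j$ only in a place where its wait is shortest. Deletions delay no job, so job $j$ then waits at most $V_j$.

For $w\ge s_j$ we have $P(V_j>w)=0$. For $w<s_j$ we have $F_j(w)<0.7$, and

$$P(V_j>w)=\bigl(1-F_j(w)/M\bigr)^{2m}\le e^{-40F_j(w)/21}\le1-F_j(w).$$

The last inequality follows from convexity, because $e^{-4/3}<0.3$. Thus $V_j$ is stochastically no larger than a variable with distribution $F_j$. By (7),

$$E\sum_jf_j(V_j+t_j)\le\sum_Qy_Q\,c(Q)<z^*+\tfrac12 .$$

Given any initial draws, the conditional value of this expectation can be computed in polynomial time from the same product formula. Fix the draws one at a time so that it never increases. The resulting cost is an integer less than $z^*+\frac12$, and fewer than $5m$ machines are used. Q.E.D.

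## EXAMPLE

Consider $n=4$ jobs with the following data.

| jobs | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| processing times | 1 | 2 | 2 | 1 |
| deadlines | 1 | 3 | 4 | 2 |
| slacks | 0 | 1 | 2 | 1 |

The queues $\{1,4\}$ and $\{2,3\}$ are feasible and one machine is not enough, so $m^*=2$. Best fit proceeds as follows.

STAGE 1: Job 1 opens a machine. The load is $(1)$.

STAGE 2: Since $1\le s_2$, job 2 joins it. The load is $(3)$.

STAGE 3: Since $3>s_3$, job 3 opens a machine. The loads are $(3,2)$. At $x=2$, inequality (2) for the two queues above reads $4\le5$.

STAGE 4: Both loads exceed $s_4$, so job 4 opens a machine. The loads are $(3,2,1)$.

Best fit thus uses $3=2m^*-1$ machines, and the bound of Theorem 1 is attained. The rule of Theorem 2 forms the two queues $\{1,2,3\}$ and $\{4\}$. Only job 3 is then late, by one unit of time.
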